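# Factored Belief Tracking Beyond Backward Determinism

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking probabilistic beliefs over many state variables is intractable in general. Bonet and Geffner showed that beliefs factor exactly over small causally closed beams when every shared variable is *backward deterministic*. We show that a factored form survives when backward determinism *fails at a constant fraction of the variables*. If failures have a small enough density $p$ among $N$ variables with at most $\Delta$ neighbors each, the joint belief is within expected total variation distance $\delta$ of a product of local factors that can be maintained and evaluated in polynomial time. The sensors, the policy and the factored prior are arbitrary, and hard constraints are allowed. A deterministic algorithm attains radius $O(1+\log(N/\delta)/\log(1/p))$, which is optimal. A randomized one, with polylogarithmic radius, tolerates density $\Omega(\Delta^{-2})$, which is optimal too.

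## 1 Introduction

A belief over many variables is useful only if it has a compact form that can be updated. Bonet and Geffner [2016] obtain such a form from the causal structure of the model. They keep one factor for each *beam*, update the factors independently, and prove that their normalized product is the true belief. The condition is that each variable shared by several beams be backward deterministic: its earlier values must follow from its current value and the history.

This condition is fragile. Minesweeper satisfies it, but not if mines can appear or vanish with some probability $\epsilon>0$. The remedy proposed by Bonet and Geffner is to sample the offending variables, which here are all the variables. It has no error bound, and it cannot approximate the joint belief in general. For $N$ independent fair bits, any estimate supported on $2^{o(N)}$ samples is at total variation distance $1-o(1)$ from the truth.

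In this work we prove a *threshold theorem* for their factorization. Each shared variable is given a rule for guessing its past, and the rule may fail. If the density of failures is below a constant that depends only on the degree of the model, the belief is still a product of local factors up to any desired error. The factors are computed from polynomially many tables, each updated on its own. When no rule can fail, they are the exact factors of Bonet and Geffner.

In Minesweeper with changing mines, the theorem applies while $\epsilon T$ is below a constant, where $T$ is the length of the history. That constant does not depend on the size of the board, so linearly many cells may change. The count sensors may be noiseless. If each cell also has a weak direct sensor, a small constant $\epsilon$ can be tolerated for all $T$.

We first review related work and fix the model. We then state the theorem and prove its deterministic and randomized parts. We end with long histories, lower bounds, and a discussion.

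## 2 Background and Related Work

The closest result is the factorization of Bonet and Geffner [2016], which extends their work on non-probabilistic beliefs [2014]. Other guarantees for factored filtering rely on mixing. Boyen and Koller [1998] bound the accumulated error in terms of a mixing rate and the error of each projection. Rebeschini and van Handel [2015] and Rimella and Whiteley [2022] bound errors in local marginals under mixing conditions on the transitions and bounds on the likelihoods. Our theorem bounds the error of the *joint* belief, and it allows transitions that are almost or fully deterministic.

In statistical physics, Gibbs distributions are known to stay approximately local under weak noise [van Enter et al., 2002; Zhang and Gopalakrishnan, 2025]. There the tolerated noise depends on the strength of the interactions. This is an obstacle for tracking, where evidence accumulates and may rule states out. Our thresholds do not depend on the values of the priors or sensors.

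The proofs draw on several known ideas:

- The failure model and the counting of clusters come from fault tolerance [Kovalev and Pryadko, 2013; Gottesman, 2014]. Treating the truth as a posterior sample is the Nishimori identity [Nishimori, 2001].
- Section 5 uses local consistency [Dechter, 2003], polymer models [Kotecký and Preiss, 1986], and a truncated recursion in the spirit of Weitz [2006].
- Section 6 uses disagreement percolation [van den Berg, 1993], linear programs that simulate a coupling [Moitra, 2019], and network decompositions for local sampling [Feng and Yin, 2018]. Fawzi and Fawzi [2025] analyze related linear programs under spatial mixing, obtaining quasi-polynomial size on grids.

## 3 Model, Structure, and Beams

**Model.** The state variables $X$ have finite domains. Transitions and sensors are given by a 2-slice dynamic Bayesian network with rational parameters, which may be zero. A policy selects each action from the history so far, possibly at random. A history $h$ has $T$ action-observation pairs, and $h_t$ is its prefix of length $t$. The belief is $B^h(x)=\mathbb P(X^T=x\mid h)$.

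**Beams.** A beam is a set of state variables that contains the parents of its members. We fix beams $B_1,\dots,B_m$ such that each state variable, and the parent set of each observation variable, lies in some beam. The restriction of $x$ to $B_j$ is $x_j$, and the prior is proportional to $\prod_j b_j(x_j)$. Assigning each conditional probability table to one beam that covers it gives

$$\mathbb P(x^0,\dots,x^T,h)=\kappa(h)\prod_j\phi_j,\qquad \phi_j=b_j(x_j^0)\prod_{t<T}f_j^t(x_j^t,x_j^{t+1}). \tag{1}$$

Here $f_j^t$ collects the transition and sensing probabilities assigned to beam $j$ at step $t$. The term $\kappa(h)$ collects the policy probabilities and the normalization of the prior.

**Variables and Regressions.** We partition $X$ into sets $Y$, $Z$ and $U$. Each variable in $Y$ belongs to one beam only. Each variable $V\in Z\cup U$ comes with a *regression* $\mathcal R_a(v\mid h_t)$, which guesses $V^t$ from the value $v$ of $V^{t+1}$, the action $a$ and the history. As in the earlier work, regressions are given. They will be always right on $Z$ and usually right on $U$.

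**Interaction Graph.** The graph $G$ has vertex set $U=\{1,\dots,N\}$ and joins variables that share a beam. Its degree is at most $\Delta$, where $\Delta\ge2$. For $C\subseteq U$, let $\partial C$ be the set of neighbors of $C$ outside $C$, and let $C^+=C\cup\partial C$. Components of a set are taken in the subgraph it induces.

Domain sizes, beam sizes, and the number of beams containing a variable of $U$ are treated as constants. Variables in $Z$ may lie in any number of beams.

**Local Factors.** A nonnegative function of $x$ is *$r$-local* if it depends only on one beam, or only on the beams that meet one ball of radius $r$ in $G$.

## 4 Tracking in Nearly Decomposable Systems

**Definition 1 (Fault).** A variable $V\in Z\cup U$ is *faulty* if $V^t\ne\mathcal R_{a_t}(V^{t+1}\mid h_t)$ for some $t<T$. The random set of faulty variables is $D$.

**Definition 2 ($p$-Decomposable Model).** A model is *$p$-decomposable*, for a given policy and horizon, if $D\subseteq U$ with probability one and $\mathbb P(S\subseteq D)\le p^{|S|}$ for every $S\subseteq U$.

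The belief decomposable models of Bonet and Geffner are those with $U=\emptyset$.

*Example:* Suppose that each variable in $U$ changes with probability at most $\epsilon$ per step, whatever the state and action, and use the identity as its regression. The variables of $S$ all change at prescribed steps with probability at most $\epsilon^{|S|}$. A union bound over those steps gives $p=\epsilon T$, for every policy and all sensors.

**Theorem 1.** *Let the model be $p$-decomposable with $p>0$ and $N\ge1$. Let $0<\delta<1$ and $\ell=1+\log(N/\delta)/\log(1/p)$.*

*(a) If $p\le(82\Delta)^{-4}$, a deterministic algorithm yields $m+N$ factors that are $O(\ell)$-local and whose normalized product $\hat B^h$ satisfies*

$$\mathbb E\,\|\hat B^h-B^h\|_{TV}\le\delta .$$

*(b) If $p\le(6\Delta)^{-2}$, the same holds with $O(\ell\log^2(2N))$-local factors that depend on one random seed, shared by all states.*

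*Both algorithms keep at most $m+N2^{O(\ell)}$ tables, each updated independently with $2^{O(\ell)}$ arithmetic operations per step. From these tables the factors can be evaluated at any state in time polynomial in the model size, $T$ and $1/\delta$. If $U=\emptyset$, the factors are those of Bonet and Geffner and the error is zero.*

The expectation is over the history and the seed. A product that vanishes everywhere counts as error 1. Note that $2^{O(\ell)}=O((N/\delta)^{O(1/\log(1/p))})$.

### 4.1 Equations for the Tables

Fix $h$ and a final state $x$. For $F\subseteq U$, let $W(F)$ be the sum of $\prod_j\phi_j$ over the trajectories that end in $x$ and have fault set exactly $F$. Then

$$\mathbb P(x,h,D=F)=\kappa(h)W(F),\qquad B^h(x)\propto M:=\sum_F W(F). \tag{2}$$

For $F\subseteq C\subseteq U$, define $w_C(F)$ in the same way, using only the beams that meet $C$ and the variables in them. Define $B_j^h(x_j)$ using only beam $j$ and allowing no faults. This is the factor of Bonet and Geffner.

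**Lemma 1.** *For every $C\subseteq U$ there is a function $\bar w_C\ge0$ such that*

$$W(F)=w_C(F\cap C)\,\bar w_C(F\setminus C)\quad\text{whenever }F\cap\partial C=\emptyset. \tag{3}$$

*Moreover, with $\gamma$ ranging over the components of $F$,*

$$W(F)=\prod_\gamma w_\gamma(\gamma)\prod_{j:\,B_j\cap F=\emptyset}B_j^h(x_j). \tag{4}$$

*Proof.* A variable of $Z\cup U$ that is not faulty has just one possible trajectory, obtained by regressing its final value. Hence the sum defining $W(F)$ splits over groups of beams that share only non-faulty variables.

For (3), separate the beams that meet $C$ from the rest. The two groups share only variables in $Z\cup\partial C$. For (4), note that $B_j\cap U$ is a clique, so each beam meets at most one component of $F$. Form one group for each component and one for each remaining beam. ∎

If $U=\emptyset$, then (2) and (4) give the exact factorization. Otherwise we fix an integer $k=O(\ell)$, specified later, and keep the tables $B_j^h$ and $w_C$ for all connected $C$ with $|C|<k$. Displaying the state and history, the update for $h'=\langle h,a,o\rangle$ is

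$$w_C^{h'}(x',F')=\sum_{x,F}w_C^h(x,F)\prod_{j:\,B_j\cap C\neq\emptyset}f_j(x_j,x_j'). \tag{5}$$

Here $x$ and $x'$ assign only the $O(k)$ variables in these beams. Writing $K$ for the set of those variables whose regression is wrong on $(x,x')$, the sum is restricted to $K\subseteq C$ and $F\cup K=F'$. Initially the table is the product of the $b_j$ for $F=\emptyset$, and zero otherwise. The table $B_j^h$ obeys the same rule for one beam, with $K=F=\emptyset$.

A vertex lies in at most $(e\Delta)^s$ connected sets of size $s$ [Borgs et al., 2013]. This gives the stated number of tables and cost of updates. The entries have polynomial bit length.

### 4.2 From Tables to Factors

Call a set *small* if all its components have fewer than $k$ vertices. Both algorithms choose a *reference set* $A=A(x,h)\subseteq U$ and approximate $M$ by

$$\hat M=W(A)\,\mathbf 1\{A\text{ is small}\}\prod_{v\in U}c_v, \tag{6}$$

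where the $c_v$ are local corrections. Suppose that membership in $A$ is $r$-local. Then (4) writes $W(A)\mathbf 1\{A\text{ is small}\}$ as a product of $(r+k)$-local factors, one for each beam and one for each vertex. The factor of a vertex checks the size of its component, and includes $w_\gamma(\gamma)$ if the vertex is the least element of a component $\gamma$.

For nonnegative $f\neq0$ and $g$, the normalizations of $f$ and $g$ are at total variation distance at most $\|f-g\|_1/\|f\|_1$. Since $\mathbb P(h)=\kappa(h)\sum_xM$, it suffices to prove

$$\sum_{h,x}\kappa(h)\,|\hat M-M|\le\delta, \tag{7}$$

averaged over the seed if there is one. The sum covers all states, so the product must also be controlled on states that are atypical.

**Windows and Exploration.** A *window* at $v$ is a connected set that contains $v$, has at most $(\Delta+1)k$ vertices, and lies within distance $k$ of $v$. There are $2^{O(k)}$ of them.

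To *explore* a set $F\ni v$, start with $C=S=\{v\}$. While $|C|<k$ and $\partial C\not\subseteq S$, add the least vertex of $\partial C\setminus S$ to $S$, and also to $C$ if it belongs to $F$. The set $S$ is always a window, and only $F\cap S$ is examined. The exploration ends in one of two ways:

- *closed*: $|C|<k$, $S=C^+$, and $C$ is the component of $v$ in $F$;
- *full*: $|C|=k$ and $C\subseteq F$.

In either case the final $C$ determines the final $S$.

## 5 Factors without Sampling

We prove Theorem 1(a). Set

$$\theta=41\Delta p^{1/4}\le\tfrac12,\qquad \tau=\frac{\delta}{4N},\qquad k=\left\lceil\frac{4\log(5N/\delta)}{\log(1/\theta)}\right\rceil .$$

The plan is to find the most likely fault set locally and then add the weight of its alternatives. A local test will certify each correction.

### 5.1 The Reference Set

Let $A^*$ maximize $W$, and let $\mathrm{opt}(C)$ maximize $w_C$. Ties go to the set $F$ with least $\sum_{u\in F}2^u$. If $M>0$, then (3) gives

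$$A^*\cap C=\mathrm{opt}(C)\quad\text{whenever }A^*\cap\partial C=\emptyset. \tag{8}$$

Call a set *thin* if it contains fewer than $k/2$ vertices of every connected set of size $k$.

**Lemma 2.** *There is a rule that defines a set $A$, decides each membership $k$-locally with $2^{O(k)}$ operations, and gives $A=A^*$ whenever $M>0$ and $A^*$ is thin.*

*Proof.* A *pattern* is a pair $(S,I)$ with $S$ a window at $v$ and $I\subseteq S$. It is *admissible* if every connected $C$ with $v\in C\subseteq S$ satisfies two conditions:

1. if $|C|=k$, then $|I\cap C|<k/2$;
2. if $|C|<k$ and $\partial C\subseteq S\setminus I$, then $I\cap C=\mathrm{opt}(C)$.

A pattern is *viable* if it is admissible and, for every larger window $S\cup\{u\}$, one of its two extensions to that window is viable. Viability is computed by downward induction on $|S|$. Put $v$ in $A$ if $(\{v\},\{v\})$ is viable.

Let $M>0$ and let $A^*$ be thin. By (8), all patterns $(S,A^*\cap S)$ are viable, so $A^*\subseteq A$.

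Suppose that $v\in A\setminus A^*$. Explore $I\cup A^*$ from the pattern $(\{v\},\{v\})$, extending $I$ viably at each step. At a full ending, $I$ or $A^*$ contains at least half of $C$, contradicting condition 1 or thinness. At a closed ending, $I\cap C=\mathrm{opt}(C)=A^*\cap C$, contradicting $v\in I\setminus A^*$. ∎

### 5.2 The Corrections

For a connected set $\gamma$ with $|\gamma|<k$, $A\cap\partial\gamma=\emptyset$ and $w_\gamma(A\cap\gamma)>0$, let

$$z(\gamma)=\sum_{\substack{\gamma\setminus A\,\subseteq\, I\,\subseteq\,\gamma\\ I\neq A\cap\gamma}}\frac{w_\gamma(I)}{w_\gamma(A\cap\gamma)} .$$

For other connected sets let $z(\gamma)=0$. Extend $z$ to all sets by multiplying over components, with $z(\emptyset)=1$, and put $\Xi(\Lambda)=\sum_{\Gamma\subseteq\Lambda}z(\Gamma)$.

Let $\Gamma(F)$ be the union of the components of $F\cup A$ on which $F$ and $A$ differ. Suppose that $W(A)>0$. Applying (3) to one component at a time gives

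$$z(\Gamma)=\sum_{F:\,\Gamma(F)=\Gamma}\frac{W(F)}{W(A)}\quad\text{for small }\Gamma. \tag{9}$$

Since $z$ vanishes on other sets,

$$W(A)\,\Xi(U)=\sum_{F:\,\Gamma(F)\text{ small}}W(F)\le M. \tag{10}$$

For $S\subseteq\Lambda$, let $\rho(\Lambda,S)=\Xi(\Lambda)/\Xi(\Lambda\setminus S)\ge1$. Then $\Xi(U)=\prod_v\rho_v$, where $\rho_v=\rho(\{v,\dots,N\},\{v\})$.

Let $\mathcal F(\Lambda,S)$ consist of the nonempty subsets of $\Lambda$ all of whose components meet $S$. Any subset of $\Lambda$ splits uniquely into the union $\Gamma$ of its components that meet $S$ and a subset of $\Lambda\setminus(S\cup\Gamma^+)$. Therefore

$$\rho(\Lambda,S)=1+\sum_{\Gamma\in\mathcal F(\Lambda,S)}\frac{z(\Gamma)}{\rho(\Lambda\setminus S,\ \Gamma^+\cap(\Lambda\setminus S))}. \tag{11}$$

Define $\hat\rho_b(\Lambda,S)$ by the same recursion with a budget $b$: keep only terms with $|\Gamma|\le b$, and give the recursive call budget $b-|\Gamma|$. Let $\hat\rho^{\,v}=\hat\rho_k(\{v,\dots,N\},\{v\})$. The test uses

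$$\eta_v=\sum z(P)z(Q),$$

summed over pairs with $P\cup Q$ connected, $v\in P\cup Q$, and $k<|P|+|Q|\le2k$.

**Lemma 3.** *For every state and history, $|\hat\rho^{\,v}/\rho_v-1|\le\eta_v$. Both $\hat\rho^{\,v}$ and $\eta_v$ are $3k$-local and take $2^{O(k)}$ operations to compute.*

*Proof.* Write $\varepsilon_b=|\rho-\hat\rho_b|/\rho$. Since $\hat\rho_b\ge1$, we have $|1/\rho-1/\hat\rho_b|\le\varepsilon_b$.

Consider the terms dropped from (11). Multiplied by $\Xi(\Lambda\setminus S)$, they give the total weight of the subsets of $\Lambda$ whose components meeting $S$ have total size above $b$. If such a subset has positive weight, some of its components form a set $\Gamma\in\mathcal F(\Lambda,S)$ with $b<|\Gamma|\le b+k$. The total weight of the subsets having these components is at most $z(\Gamma)\Xi(\Lambda)$. Dividing by $\rho\ge1$, we obtain

$$\varepsilon_b(\Lambda,S)\le\sum_{|\Gamma|\le b}z(\Gamma)\,\varepsilon_{b-|\Gamma|}\big(\Lambda\setminus S,\Gamma^+\cap(\Lambda\setminus S)\big)+\sum_{b<|\Gamma|\le b+k}z(\Gamma),$$

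where both sums range over $\mathcal F(\Lambda,S)$.

Unroll this inequality from $\Lambda_1=\{v,\dots,N\}$, $S_1=\{v\}$ and $b=k$. The error is at most the sum of $\prod_i z(\Gamma_i)$ over sequences of total size in $(k,2k]$ with

$$\Gamma_i\in\mathcal F(\Lambda_i,S_i),\qquad\Lambda_{i+1}=\Lambda_i\setminus S_i,\qquad S_{i+1}=\Gamma_i^+\cap\Lambda_{i+1}.$$

The union of such a sequence is connected and contains $v$. The sets $S_i$ are pairwise disjoint, and $\Gamma_i^+\cap\Lambda_i\subseteq S_i\cup S_{i+1}$. Hence $\Gamma_j$ avoids $\Gamma_i^+$ for $j\ge i+2$.

Let $P$ and $Q$ be the unions of the odd and even terms. Then $\prod_iz(\Gamma_i)=z(P)z(Q)$, and $|P|+|Q|$ is the total size. The pair $(P,Q)$ determines the sequence, because $\Gamma_i$ is the union of the components of $P$ (or $Q$, for even $i$) that meet $S_i$. This proves the bound.

The same encoding shows that the recursion has $2^{O(k)}$ calls. Only the tables and the set $A$ within distance $2k$ of $v$ are read, and Lemma 2 adds $k$ to the radius. ∎

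We take $c_v=\hat\rho^{\,v}\,\mathbf 1\{\eta_v\le\tau\}$ in (6). Each correction is an arithmetic formula of size $2^{O(k)}$ in the table entries, so bit lengths remain polynomial.

### 5.3 The Tests Usually Pass

The next inequality is what makes the threshold independent of the sensors.

**Lemma 4.** *For any $I,I'\subseteq C\subseteq U$,*

$$\mathbb E\left[\mathbf 1\{D\cap C^+=I\}\,\frac{w_C(I')}{w_C(I)}\right]\le p^{|I'|}.$$

*Proof.* By (2) and (3), the left side is the sum of $\kappa(h)\,w_C(I')\sum_{F\subseteq U\setminus C^+}\bar w_C(F)$ over the pairs $(x,h)$ with $w_C(I)>0$. The sum over all pairs is $\mathbb P(D\cap C^+=I')\le p^{|I'|}$. ∎

**Lemma 5.** *Draw $(x,h,D)$ from the model. With probability at least $1-2N\theta^k$, the set $A^*$ is thin and $D\cup A^*$ is small. Moreover, if $\eta_v^*$ is defined like $\eta_v$ with $A^*$ in place of $A$, then $\mathbb E\,\eta_v^*\le2\theta^{k/2}$.*

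*Proof.* If the first conclusion fails, some connected $C_0$ of size $k$ satisfies $|C_0\setminus(D\cup A^*)|\le|C_0\cap A^*|$. Let $\Gamma$ be the union of the components of $D\cup A^*$ that meet $C_0$. Put $I_0=D\cap\Gamma$, $I_1=A^*\cap\Gamma$ and $C=C_0\cup\Gamma$. Then $C$ is connected and

$$k\le|C|\le|I_0|+2|I_1|.$$

Also $\Gamma=I_0\cup I_1$, $D\cap\Gamma^+=I_0$, and $w_\Gamma(I_1)\ge w_\Gamma(I_0)$ by (8). For fixed $(C,I_0,I_1)$, apply Lemma 4 to $\Gamma$ with $I'=I_0$ and with $I'=I_1$. It bounds the probability of this event by $p^{\max(|I_0|,|I_1|)}\le p^{|C|/3}$. The union bound is

$$N\sum_{s\ge k}(4e\Delta p^{1/3})^s\le2N\theta^k .$$

For the second conclusion, use (9) to bound $\eta_v^*$ by the sum of $W(F_2)W(F_3)/W(A^*)^2$ over the pairs $(F_2,F_3)$ such that $(\Gamma(F_2),\Gamma(F_3))$ occurs in $\eta_v^*$.

Given such a pair, let $C$ be the component of $v$ in $D\cup A^*\cup F_2\cup F_3$. Let $I_0,I_1,I_2,I_3$ be the intersections of these four sets with $C$. The set $C$ contains $\Gamma(F_2)\cup\Gamma(F_3)$, so $|C|>k/2$. The sets $F_2$ and $F_3$ agree with $A^*$ outside $C$, so $(C,I_2,I_3)$ determines them. By (3) and (8),

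$$\eta_v^*\le\sum_{C}\ \sum_{I_0\cup I_1\cup I_2\cup I_3=C}\mathbf 1\{D\cap C^+=I_0,\ I_1=\mathrm{opt}(C)\}\,\frac{w_C(I_2)\,w_C(I_3)}{w_C(I_1)^2},$$

where $C$ ranges over the connected sets containing $v$ with $|C|>k/2$.

Because $I_1$ maximizes $w_C$, each summand is at most

$$\mathbf 1\{D\cap C^+=I_0\}\,\frac{w_C(I_i)}{w_C(I_0)}$$

for every $i\in\{0,1,2,3\}$. Choose the largest $I_i$. By Lemma 4, the summand has expectation at most $p^{|C|/4}$. There are $15^{|C|}$ quadruples with union $C$, and $15e<41$. Hence $\mathbb E\,\eta_v^*\le\sum_{s>k/2}\theta^s\le2\theta^{k/2}$. ∎

*Proof of Theorem 1(a).* Let $M^-=W(A)\Xi(U)$ if $A$ is small and all $\eta_v\le\tau$, and let $M^-=0$ otherwise. By (10) and Lemma 3, every state and history satisfy

$$M^-\le M,\qquad|\hat M-M^-|\le((1+\tau)^N-1)M^-\le\tfrac{\delta}{2}M .$$

Suppose that $A^*$ is thin, $D\cup A^*$ is small, and all $\eta_v^*\le\tau$. Then $A=A^*$ by Lemma 2, and (10) shows that $W(D)$ is one of the terms of $M^-$. By (2), Lemma 5 and Markov's inequality,

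$$\sum_{h,x}\kappa(h)(M-M^-)\le2N\theta^k+\frac{2N\theta^{k/2}}{\tau}\le\frac{10N^2\theta^{k/2}}{\delta}\le\frac\delta2 .$$

Since $\sum_{h,x}\kappa(h)M=1$, these bounds give (7). All factors are $3k$-local. ∎

## 6 Factors with a Shared Seed

We prove Theorem 1(b). Now set

$$\theta=2e\Delta\sqrt p<0.91,\qquad k=\left\lceil\frac{\log(7N/\delta)}{\log(1/\theta)}\right\rceil .$$

The reference set is sampled one vertex at a time, and the corrections are importance weights. When $M>0$, write $\mu=W/M$ for the posterior law of $D$.

### 6.1 Local Conditional Probabilities

Suppose that the vertices before $v$ have been decided, and that $H$ is the set of those declared faulty. Let $w_C^H(I)=w_C(I)$ if $I$ agrees with $H$ on the decided vertices of $C$, and let $w_C^H(I)=0$ otherwise.

Consider a linear program with a probability distribution $y_S$ on the subsets of each window $S$ at $v$, subject to two constraints:

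1. if $S'\subseteq S$, then $y_{S'}$ is the marginal of $y_S$;
2. for each connected $C\ni v$ with $|C|<k$, there is $t_C\ge0$ such that $y_{C^+}(I)=t_C\,w_C^H(I)$ for all $I\subseteq C$.

The objective is to minimize

$$\sigma(y)=\sum_{C\ni v\text{ connected},\ |C|=k}y_C(|I|\ge k/2).$$

The program has size $2^{O(k)}$ and reads only data within distance $k$ of $v$. If $H$ has positive posterior probability, (3) shows that the marginals $y'$ of $\mu$ conditioned on $H$ are feasible.

**Lemma 6.** *In that case, every optimal solution $y$ satisfies $|y_{\{v\}}(\{v\})-y'_{\{v\}}(\{v\})|\le2\sigma(y')$.*

*Proof.* Reveal sets $I$ and $I'$ independently, one vertex at a time, using the conditional probabilities of $y$ and $y'$. Begin with $v$, and if $v\in I\cup I'$, explore $I\cup I'$. By constraint 1, a run that ends with $(S,I,I')$ has probability $y_S(I)y'_S(I')$. The difference to be bounded is the expectation of $\mathbf 1\{v\in I\}-\mathbf 1\{v\in I'\}$.

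A closed ending has probability $t_Ct'_C\,w_C^H(I)\,w_C^H(I')$. This is symmetric in $I$ and $I'$, so closed endings contribute zero.

At a full ending, $I$ or $I'$ contains at least half of $C$. Since $C$ determines $S$, the probability of a full ending with a given $C$ is at most $y_C(|I|\ge k/2)+y'_C(|I'|\ge k/2)$. Summing over $C$ gives $\sigma(y)+\sigma(y')\le2\sigma(y')$. ∎

### 6.2 Samples and Weights

*Proof of Theorem 1(b).* At each vertex, solve the program with a fixed deterministic algorithm. Round $y_{\{v\}}(\{v\})$ to a dyadic rational with error at most $\theta^k$, and put $v$ in $A$ with that probability. Use probability zero if the program is infeasible. The random bits of each vertex are drawn once and used for all $x$.

Let $c_v$ be the reciprocal of the probability of the decision taken at $v$, and let $\nu$ be the resulting law of $A$. Then

$$\hat M=W(A)\,\mathbf 1\{A\text{ is small}\}/\nu(A).$$

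Draw $(x,h,D)$ from the model and let $H$ be the part of $D$ before $v$. Averaging the conditional probabilities gives

$$\mathbb E\,\sigma(y')=\sum_C\mathbb P(|D\cap C|\ge k/2)\le(e\Delta)^k2^kp^{k/2}=\theta^k .$$

Couple $\mu$ and $\nu$ one vertex at a time. Lemma 6 and the rounding bound yield $\mathbb E\|\mu-\nu\|_{TV}\le3N\theta^k$.

If $M=0$, then $\hat M=0$. Otherwise, averaging over the seed,

$$\mathbb E_{\rm seed}|\hat M-M|=M\sum_{F:\,\nu(F)>0}\big|\mu(F)\mathbf 1\{F\text{ is small}\}-\nu(F)\big|\le M\big(2\|\mu-\nu\|_{TV}+\mu(\text{not small})\big).$$

The set $D$ fails to be small with probability at most $N(e\Delta p)^k\le N\theta^k$. The left side of (7) is therefore at most $7N\theta^k\le\delta$.

It remains to order the vertices so that the factors are local. Every $N$-vertex graph can be partitioned in polynomial time into clusters of diameter $O(\log 2N)$, colored with $O(\log 2N)$ colors so that clusters of equal color are not adjacent [Linial and Saks, 1993]. Apply this to the graph that joins vertices at distance at most $k$ in $G$, and process the vertices by color and then by cluster.

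Each decision reads only earlier decisions in its own cluster and decisions of earlier colors within distance $k$. Each color thus adds $O(k\log 2N)$ to the radius, for a total of $O(k\log^2(2N))$. ∎

## 7 Tracking over Long Histories

Definition 1 charges a variable for any error in its past. Over long histories it is better to charge separately for each period.

Cut the times $0,\dots,T$ into $L$ intervals, called *epochs*. For each $V\in U$, replace the regression by a polynomial-time guess of the whole trajectory, computed from $x_V$ and $h$ and ending in $x_V$. The *cell* $(V,i)$ is faulty if the guess is wrong somewhere in epoch $i$.

**Theorem 2.** *Suppose that no variable of $Z$ is ever faulty, that no beam meets both $U$ and $Y$, and that every set $S$ of cells is entirely faulty with probability at most $p^{|S|}$. Then the error, locality and evaluation bounds of Theorem 1 hold with $|U|L$ in place of $N$ and $3\Delta+2$ in place of $\Delta$.*

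*If also $U=X$ and the guesses before the last epoch do not depend on $x$, then part (a) holds with $N=|U|$ for every $T$. The factors then involve only the last $O(\ell)$ epochs.*

*Proof.* Join two cells if their variables are equal or adjacent and their epochs differ by at most one. This graph has degree at most $3\Delta+2$, and its balls project into balls of $G$ of the same radius.

For each beam meeting $U$, split $\phi_j$ into one piece per epoch, containing the transitions that start in that epoch. The prior goes in the first piece. A piece involves a clique of cells from two consecutive epochs, and the values in a non-faulty cell are fixed by $(x,h)$. Hence (2)–(4) hold with cells for variables and pieces for beams. These identities and the fault bound are all that the error analyses use.

Each $w_C(F)$ is computed by a forward pass over time with $2^{O(|C|)}$ operations per step. The pass records the current values of the variables with a cell in $C$, and one fault flag per cell. This proves the first claim.

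For the second, choose $k=O(\ell)$ large enough for Section 5 to apply to $|U|(6k+4)$ cells. If $L\le6k+4$ we are done. Otherwise let $t_0$ be the start of the last $6k+4$ epochs. Add the true state $X^{t_0}$ to the history, and use it as a point prior for these epochs. Equation (1) keeps its form, with the earlier past absorbed in $\kappa$. We obtain factors whose product approximates $\mathbb P(x\mid h,X^{t_0})$ with expected error $\delta$.

The factors have radius $3k$ in the cell graph, so none reads both $x$ and $X^{t_0}$. Discard those that do not read $x$. This leaves the normalized product unchanged, unless a discarded factor was zero, in which case the error was already counted as 1. The remaining product does not depend on $X^{t_0}$. By convexity of total variation, its expected distance from $B^h$ is at most $\delta$. ∎

*Example:* Let each variable change with probability at most $\epsilon$ per step. Besides arbitrary other sensors, give each variable a direct reading at every step that is correct with probability at least $1/2+\lambda$. Use epochs with between $s$ and $2s$ readings, or a single epoch if $T<s$. Guess the most frequent reading in each epoch, and guess $x_V$ in the last one.

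A fault requires a change within the epoch or errors in at least half of its readings. These events are dominated by independent events for different cells, so Hoeffding's inequality gives

$$p=2s\epsilon+e^{-2\lambda^2s}.$$

For every $\lambda>0$, a constant $s$ and a small enough constant $\epsilon$ thus give polynomial-time tracking with error $\delta$, uniformly in time.

**Marginals.** Suppose that the variables can be ordered so that every beam lies in an interval of constant length. Each factor in part (a) then depends on $O(\ell)$ consecutive variables and can be tabulated. The jointree algorithm computes the marginals of $\hat B^h$ in polynomial time.

## 8 Limits of Factorization

Both lower bounds use one observation. If a $2\times2$ matrix $K$ is singular, its entrywise $\ell_1$ distance from $c\,\mathrm{Id}$ is at least $c$. To see this, apply the difference to a unit vector in the kernel of $K$. The models below have one action and no informative observations, and they use identity regressions.

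**Theorem 3 (Radius).** *For $0<p<1$, $r\ge0$ and $N\ge2r+4$, there is a $p$-decomposable model with $\Delta=2$ in which every normalized product of $r$-local factors has error at least*

$$\tfrac14\left(1-(1-p^{2r+2})^{\lfloor N/(2r+4)\rfloor}\right).$$

*Proof.* Place $N$ variables, all in $U$, on a line whose consecutive pairs are the beams. Cut the line into segments of length $2r+4$, leaving any remaining variables constant. Initially the variables of each segment equal one fair bit, independent across segments. The action replaces each inner variable of each segment by $*$, independently with probability $p$.

Let $E_i$ be the event that segment $i$ is the first whose inner variables all equal $*$. An $r$-local factor spans at most $2r+3$ variables, so it cannot reach both sides of this inner block. The event $E_i$ involves only the block and the variables to its left.

Under the product, the matrix giving the joint probability of $E_i$ and the two end bits therefore has rank at most one. Under the belief it is $\mathbb P(E_i)\,\mathrm{Id}/2$. The $E_i$ are disjoint, so the total variation distance is at least $\frac14\sum_i\mathbb P(E_i)$. ∎

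For error $\delta\le1/8$, this forces $\lfloor N/(2r+4)\rfloor\,p^{2r+2}\le8\delta$. When $1/\delta$ is polynomial in $N$, the radius in Theorem 1(a) is thus optimal up to a constant factor. The theorem also shows that, for every $p>0$, no fixed radius suffices.

**Theorem 4 (Density).** *For every even $\Delta$ and every $r\ge0$, there is a $(4/\Delta^2)$-decomposable model with $N=\Delta^2(2r+3)/4$, and beams of size at most 5, in which every normalized product of $r$-local factors has error at least $1/4$.*

*Proof.* Let $q=\Delta/2$ and $n=2r+3$. The set $Z$ contains static variables $c_0,\dots,c_n\in\{1,\dots,q\}$ and static bits $s,s'$. The set $U$ contains bits $u_{i,\alpha,\beta}$ for $1\le i\le n$ and $1\le\alpha,\beta\le q$. Call $u_{i,c_{i-1},c_i}$ the *selected* bit of layer $i$.

The prior is uniform over the states in which unselected bits are 0, consecutive selected bits differ, and $s$ and $s'$ equal the first and last selected bits. These constraints factor over the beams

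$$\{c_{i-1},c_i,c_{i+1},u_{i,\alpha,\beta},u_{i+1,\beta,\gamma}\},\qquad\{s,c_0,c_1,u_{1,\alpha,\beta}\},\qquad\{s',c_{n-1},c_n,u_{n,\alpha,\beta}\}.$$

Thus $G$ has degree $2q=\Delta$. The $c_i$ are independent and uniform. Given them, $s=s'$ is a fair bit, because $n$ is odd.

The action resets $U$ to zero, so the faults are the bits that were initially 1. They are selected bits in layers of one parity. An event $S\subseteq D$ is therefore either impossible or prescribes $2|S|$ distinct variables $c_i$. Its probability is at most $q^{-2|S|}$.

No $r$-local factor depends on both $s$ and $s'$. For each value of the other variables, the product is a matrix of rank at most one in $(s,s')$, while the belief is a multiple of the identity. Summing over these values gives error at least $1/4$. ∎

The largest density that guarantees polylogarithmic radius therefore lies between $\Delta^{-2}/36$ and $4\Delta^{-2}$, for even $\Delta$.

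## 9 Discussion

We have shown that the factorization of Bonet and Geffner is the zero-density case of a threshold theorem. Below a constant density of faults, independently updated tables determine a local product that approximates the whole joint belief. The logarithmic radius and the threshold $\Theta(\Delta^{-2})$ are each optimal up to constants.

The guarantees have limits. They hold in expectation over histories, and not for every history. The factors are evaluated from the tables rather than stored as full tables themselves. As in the exact case, computing marginals from them remains hard in general. A stochastic variable shared by unboundedly many beams, such as the agent location in SLAM, is not covered. The constants are not optimized, and we report no experiments.

The two optimal bounds are attained by different algorithms. It remains open whether logarithmic radius can be achieved at density $\Omega(\Delta^{-2})$ on all graphs, and whether this can be done without randomness.
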